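# The Cost of Memory in the Max-Type Nonmonotone Projected Gradient Algorithm for Strongly Convex Vector Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The max-type projected gradient algorithm compares each trial point with the componentwise maximum of the last $M+1$ objective vectors. It is known to converge linearly under hypotheses that force the objectives to have a common minimizer. We ask what the memory $M$ costs when the objectives conflict. Consider the Pareto order, $\nu$-strongly convex objectives with $L$-Lipschitz gradients, and a fixed trial step between $1/L$ and $1/\nu$. Put $\kappa=L/\nu$. For fixed $M$ and a fixed number of objectives, $O(\kappa^{M/3+3}\log(1/\varepsilon))$ iterations reduce the stationarity measure by the factor $\varepsilon$. For $M\ge10$, $\varepsilon\le\kappa^{-M/3}$ and unrestricted dimension, two objectives can require $\Omega(\kappa^{M/3-3})$ iterations. The exponent of the condition number is therefore $M/3+O(1)$, whereas for one objective it is at most $1$. Even with a condition number independent of $M$, the asymptotic convergence factor can approach $1$ exponentially fast in $M$. Finally, linear convergence can fail for every closed convex pointed ordering cone that strictly contains the nonnegative orthant.

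**Keywords:** vector optimization, projected gradient algorithm, nonmonotone line search, linear convergence, worst-case complexity

## 1. Introduction

Consider the constrained vector optimization problem

$$\min F(x)\quad\text{s.t. }x\in C,$$

where $C\subseteq\mathbb R^n$ is nonempty, closed and convex, $F=(f_1,\dots,f_m)$ is continuously differentiable, and $\mathbb R^m$ is ordered by a cone $K$.

Fliege and Svaiter [1] proposed a steepest descent method that needs no weights chosen in advance. Graña Drummond and Iusem [2] gave a projected version for general cones, with direction

$$v(x)=\arg\min_{v\in C-x}\Big\{\tfrac12\|v\|^2+\beta\max_{w\in G}\langle w,JF(x)v\rangle\Big\},\tag{1-1}$$

where $G$ is the set of unit vectors of the dual cone. Monotone methods of this kind converge linearly on strongly convex multiobjective problems [3] [4].

Grippo, Lampariello and Lucidi [5] replaced the current value in the Armijo test by the largest of the last $M+1$ values. Dai [6] proved that this max-type rule preserves R-linear convergence for one strongly convex objective. Vector versions were analysed by Qu et al. [7] and by Mita, Fukuda and Yamashita [8]. For the average-type rule, Zhao and Yao [9] obtained a linear rate and Pinheiro and Grapiglia [10] obtained nonconvex complexity bounds. The analysis in [10] leaves the max-type rule open.

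The paper [11] combines (1-1) with the max-type rule and establishes a linear rate. It assumes that every $f_i(x)-f_i(x^*)$ is comparable to $\|\nabla f_i(x)\|^2$, for one point $x^*$. All gradients then vanish at $x^*$, so the objectives do not conflict. For strongly convex problems with such a point, the iteration count is at most linear in $M$ (Remark 3.5).

When the objectives conflict, the components of the reference vector may come from different iterates. This vector can then lie far from the Pareto front although the iterates that define it are almost efficient. This paper asks what becomes of the linear rate in that situation. For smooth strongly convex problems and a fixed trial step, normalized as in Definition 2.2, the answer has three parts.

1. For $K=\mathbb R^m_+$, linear convergence survives (Theorem 3.4). However, for $m\ge2$ and high accuracy, the dimension-free worst-case complexity has exponent $M/3+O(1)$ in the condition number (Corollary 3.8).
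2. With a fixed condition number and at most $M$ variables, the asymptotic factor can be exponentially close to $1$ (Theorem 3.9).
3. For $K\supsetneq\mathbb R^m_+$, convergence can be sublinear (Theorem 3.10).

We know of no earlier result that determines this dependence on the memory. The one-step estimates below follow ideas of [4] and [6]. The new ingredients are Proposition 3.3 and the examples.

## 2. Definitions and Lemmas

**Definition 2.1.** Throughout, $K\supseteq\mathbb R^m_+$ is a closed convex pointed cone, and $y\preceq y'$ means $y'-y\in K$. Put
$$G=\{w:\|w\|=1,\ \langle w,y\rangle\ge0\ \ \forall y\in K\},\qquad\varphi(y)=\max_{w\in G}\langle w,y\rangle .$$
A point $\bar x\in C$ is *efficient* if no $x\in C$ has $F(x)\preceq F(\bar x)$ and $F(x)\ne F(\bar x)$. Except in Section 3.5, we take $K=\mathbb R^m_+$.

Replacing $F$ by $\beta F$, we set $\beta=1$ in (1-1). We measure stationarity by
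$$\delta(x)=-\varphi(JF(x)v(x)).$$

**Definition 2.2.** The class $\mathcal F(\kappa)$ consists of the problems $(F,C)$, in any dimension, for which there are $0<\nu\le1\le L$ with $L/\nu\le\kappa$ such that, on $C$, every $f_i$ is $\nu$-strongly convex and has an $L$-Lipschitz gradient.

Before the rescaling, $\nu\le1\le L$ says that $1/L\le\beta\le1/\nu$. It can always be arranged by decreasing $\nu$ or increasing $L$.

**Definition 2.3.** If $x_k\to\bar x$, the *R-linear factor* of the sequence is $\limsup_k\|x_k-\bar x\|^{1/k}$. Convergence is R-linear if this factor is less than $1$.

The next lemma is standard; see [2] [4].

**Lemma 2.4.** Let $(F,C)\in\mathcal F(\kappa)$ and $x\in C$. A vector $v\in C-x$ equals $v(x)$ if and only if some convex combination $g$ of the $\nabla f_i(x)$ satisfies
$$\langle g,v\rangle=\max_i\langle\nabla f_i(x),v\rangle,\qquad\langle g+v,z-x-v\rangle\ge0\quad(z\in C).\tag{2-1}$$
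In that case $\delta(x)=-\langle g,v\rangle\ge\|v\|^2$, with equality if $C=\mathbb R^n$. Moreover,
$$\min_i\big(f_i(x)-f_i(z)\big)\le\delta(x)/\nu\qquad(z\in C).\tag{2-2}$$

**Proof.** The functions $\varphi(y)$ and $\max_iy_i$ agree on $-\mathbb R^m_+$ and are positive elsewhere. Since $v=0$ is feasible, either may be used in (1-1), and (2-1) is the optimality condition. Taking $z=x$ gives $\delta(x)\ge\|v\|^2$. If $C=\mathbb R^n$, then $v=-g$.

Let $t$ be the left side of (2-2). Strong convexity gives $\langle\nabla f_i(x),z-x\rangle\le-t-\frac\nu2\|z-x\|^2$ for every $i$. Inserting the feasible vector $\nu(z-x)$ into the subproblem gives $-\delta(x)\le-\nu t$. ∎

In particular, for two objectives $f_+,f_-$ on $\mathbb R^n$, we have $x'=x+v(x)$ whenever some $\lambda\in[0,1]$ satisfies
$$x-x'=\lambda\nabla f_+(x)+(1-\lambda)\nabla f_-(x),\qquad\langle\nabla f_+(x)-\nabla f_-(x),x'-x\rangle=0.\tag{2-3}$$
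Both directional derivatives then equal $-\|x'-x\|^2$.

**Lemma 2.5.** Let $0<\tau\le1/4$. Let finitely many distinct nonzero nodes $z_j$ be given, with numbers $h_j\in[1/2,\bar h]$. Suppose that any two nodes of the same sign with $|z_i|<|z_j|$ satisfy
$$|z_i|\le\tau|z_j|,\qquad h_i|z_i|\le\tau h_j|z_j|.\tag{2-4}$$
Then there is a $\tau/2$-strongly convex function $\phi$ on $\mathbb R$, with $\bar h/\tau$-Lipschitz derivative, such that
$$\phi(0)=\phi'(0)=0,\qquad\phi'(z_j)=h_jz_j,\qquad0\le\phi(z_j)\le3\tau h_jz_j^2 .$$

**Proof.** Let $\phi'$ be piecewise linear through $(0,0)$ and all the points $((1-\tau)z_j,2\tau h_jz_j)$ and $(z_j,h_jz_j)$, with slope $1$ beyond the extreme points. By (2-4), the two segments leading outward to $z_j$ have slopes in $[\tau h_j,h_j/\tau]$. Between $0$ and $(1-\tau)z_j$ we have $|\phi'|\le2\tau h_j|z_j|$, and from there to $z_j$ we have $|\phi'|\le h_j|z_j|$. Integration gives the bound on $\phi(z_j)$. ∎

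## 3. The Algorithm and Its Rate of Convergence

### 3.1. Description of the Algorithm

We study the algorithm of [11] with first trial step $1$ and without its stopping test.

**Algorithm 1.**

*Step 1.* Choose $x_0\in C$, $\sigma\in(0,1)$, $\rho>1$ and an integer $M\ge1$. Set $k=0$.

*Step 2.* Compute $v_k=v(x_k)$.

*Step 3.* Form the reference vector $C_k$ with components
$$C_{i,k}=\max_{0\le j\le\min(k,M)}f_i(x_{k-j}).\tag{3-1}$$

*Step 4.* Let $\gamma_k$ be the largest $\gamma\in\{1,\rho^{-1},\rho^{-2},\dots\}$ such that
$$F(x_k+\gamma v_k)\preceq C_k+\sigma\gamma JF(x_k)v_k.\tag{3-2}$$

*Step 5.* Set $x_{k+1}=x_k+\gamma_kv_k$, increase $k$ by one, and return to Step 2.

We write
$$\delta_k=\delta(x_k),\qquad P=M+1,\qquad\Lambda=\frac{\rho\kappa}{\sigma(1-\sigma)}.$$
The number $\Lambda$ is at least each of $L+2$, $1+L/(2\sigma)$ and $1/\nu$.

**Lemma 3.1.** Let $(F,C)\in\mathcal F(\kappa)$. Then $\gamma_k\ge(1-\sigma)/(\rho L)$, each $C_{i,k}$ is nonincreasing in $k$, and for all $i$ and $k$,
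$$f_i(x_{k+1})-f_i(x_k)\le\tfrac L2\gamma_k\delta_k\le\Lambda\delta_k,\tag{3-3}$$
$$\delta_k\le\Lambda^{j-k}\big(C_{i,k}-f_i(x_j)\big)\qquad(j>k),\tag{3-4}$$
$$\delta_{k+1}\le\Lambda^2\delta_k.\tag{3-5}$$

**Proof.** For $0<\gamma\le1$,
$$f_i(x_k+\gamma v_k)\le f_i(x_k)+\gamma\langle\nabla f_i(x_k),v_k\rangle+\tfrac L2\gamma^2\delta_k,$$
and $\langle\nabla f_i(x_k),v_k\rangle\le-\delta_k$. This gives (3-3). It also shows that (3-2) holds when $\gamma\le2(1-\sigma)/L$, which gives the bound on $\gamma_k$. By (3-2), $f_i(x_{k+1})\le C_{i,k}-\sigma\gamma_k\delta_k$, so $C_{i,k+1}\le C_{i,k}$.

Fix $i,k$ and put $e_j=C_{i,k}-f_i(x_j)$. For $j\ge k$ we have $e_{j+1}\ge\sigma\gamma_j\delta_j$. Hence $\delta_k\le\Lambda e_{k+1}$, and (3-3) gives
$$e_j\le\big(1+L/(2\sigma)\big)e_{j+1}\le\Lambda e_{j+1}.$$
This proves (3-4).

Apply (2-1) at $x_k$ with $z=x_{k+1}+v_{k+1}$. We obtain
$$-\langle g,v_{k+1}\rangle\le\langle v_k,v_{k+1}\rangle+(1-\gamma_k)(\delta_k-\|v_k\|^2)\le\sqrt{\delta_k\delta_{k+1}}+\delta_k .$$
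Let $g'$ be the same convex combination of the gradients at $x_{k+1}$. Since $\|g'-g\|\le L\sqrt{\delta_k}$,
$$\delta_{k+1}\le-\langle g',v_{k+1}\rangle\le(L+1)\sqrt{\delta_k\delta_{k+1}}+\delta_k .$$
Therefore $\sqrt{\delta_{k+1}}\le(L+2)\sqrt{\delta_k}$, which proves (3-5). ∎

**Remark 3.2.** These estimates suggest the exponent. To hold the reference vector nearly fixed, the iterates should travel back and forth between two almost stationary points, where $\delta$ is about $\kappa^{-d}$. Leaving such a point takes about $d/2$ steps, by (3-5). Arriving at the other takes about $d$ steps, by (3-4). The round trip must fit into the memory, so $3d\approx M$.

### 3.2. Linear Convergence

Let $(F,C)\in\mathcal F(\kappa)$. The iterates lie in the compact set $\{x\in C:f_1(x)\le f_1(x_0)\}$. After subtracting a constant from each objective, we may assume that $C_{i,k}\downarrow0$ for every $i$. Any cluster point $z$ then has $F(z)\le0$. By (2-2), at each time $k$ there is an index $i$ with
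$$f_i(x_k)\le\Lambda\delta_k.$$
We call such an index *tight at $k$*.

Put $V_k=\min_iC_{i,k}$, so that $V_0\le\Lambda\delta_0$. Since $C_{i,k+P}\ge0$, some $j\in(k,k+P]$ has $f_i(x_j)\ge0$. Thus (3-4) gives
$$\delta_k\le\Lambda^PV_k\le\Lambda^{P+1}\delta_0.\tag{3-6}$$
Define
$$B=P\Lambda^{P+2}\delta_0,\qquad\eta=\frac1{3P\Lambda^{P/3+2}}.$$
If $i$ is tight at $a$, then (3-3) yields
$$f_i(x_j)\le\Lambda\delta_a+\Lambda\sum_{a\le l<j}\delta_l\qquad(j\ge a).\tag{3-7}$$
In particular $C_{i,a+M}\le B$, by (3-6).

**Proposition 3.3.** For every $k$ there is an index $i$ such that
$$C_{i,k+3P}\le\min\{B,(1-\eta)C_{i,k}\}.$$

**Proof.** Suppose not. Call $i$ *stalled* if $C_{i,k+3P}>(1-\eta)C_{i,k}$. Then every $i$ with $C_{i,k+3P}\le B$ is stalled.

Call a time $j$ *$i$-high* if $f_i(x_j)>(1-\eta)C_{i,k}$. If $i$ is stalled, any $P$ consecutive times in $[k,k+3P]$ include an $i$-high time. By (3-4),
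$$\delta_l<\eta\Lambda^{j-l}C_{i,k}\qquad\text{if $j$ is $i$-high and }k\le l<j.\tag{3-8}$$

Number the objectives so that $V:=V_k=C_{1,k}$. Since $V\le B$, index $1$ is stalled, and so $V>0$. Choose a $1$-high time $p\in[k+P,k+P+M]$. Then
$$\delta_{p-1}<\eta\Lambda V<\frac V{2P\Lambda}.$$
Let $a$ be the smallest time in $[p-M,p-1]$ such that $\delta_a,\dots,\delta_{p-1}$ are all less than $V/(2P\Lambda)$. Let $i$ be tight at $a$, and put $W=C_{i,k}\ge V$. As $a+M\le k+3P$, index $i$ is stalled. By (3-7),
$$f_i(x_j)<V/2\le W/2\qquad(a\le j\le p),$$
so none of these times is $i$-high.

Let $r$ be the last $i$-high time in $[p-M,p]$. Then $k<r<a$, and there is an $i$-high time $r'$ with $p<r'\le r+P$. Since $a>p-M$, the minimality of $a$ gives
$$\delta_{a-1}\ge\frac V{2P\Lambda}.\tag{3-9}$$
Between $p$ and $r'$, the value of $f_i$ rises by more than $W/4$. By (3-3), some $t\in[p,r'-1]$ has
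$$\delta_t\ge\frac W{4P\Lambda}.\tag{3-10}$$

We now bound each of these two quantities from both directions in time. By (3-5) and (3-8),
$$\delta_{a-1}\le\Lambda^{2(a-r)}\delta_{r-1}<\eta\Lambda^{2(a-r)+1}W,\qquad\delta_{a-1}<\eta\Lambda^{p-a+1}V,$$
$$\delta_t\le\Lambda^{2(t-p+1)}\delta_{p-1}<\eta\Lambda^{2(t-p)+3}V,\qquad\delta_t<\eta\Lambda^{r'-t}W.$$
Multiply the two left bounds and the squares of the two right bounds. The times $a,p,t$ cancel, and
$$(\delta_{a-1}\delta_t)^3<\eta^6\Lambda^{2(r'-r)+6}(VW)^3.$$
Since $r'-r\le P$, this gives $\delta_{a-1}\delta_t<VW/(9P^2\Lambda^2)$, contradicting (3-9) and (3-10). ∎

**Theorem 3.4.** Let $K=\mathbb R^m_+$ and $(F,C)\in\mathcal F(\kappa)$. Then Algorithm 1 satisfies
$$\delta_k\le2P\Lambda^{2P+2}e^{-k/T}\delta_0,\qquad T=9mP^2\Lambda^{(M+7)/3}.\tag{3-11}$$
The iterates converge to an efficient point, with R-linear factor at most $e^{-1/(2T)}$.

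**Proof.** Let $N=\lfloor k/(3P)\rfloor$, and apply Proposition 3.3 to the first $N$ blocks of length $3P$. Some index is selected at least $N/m$ times. After its first selection its reference value is at most $B$. Hence
$$V_k\le B(1-\eta)^{N/m-1}\le2Be^{-\eta k/(3mP)}.$$
This also holds for $N=0$, and (3-6) gives (3-11).

Since $\|x_{k+1}-x_k\|\le\sqrt{\delta_k}$, the iterates converge to some $\bar x$ at the stated rate. Passing to the limit in (2-2) shows that no point of $C$ improves strictly on $\bar x$ in all objectives. If some $z\ne\bar x$ in $C$ had $F(z)\le F(\bar x)$, the midpoint of $z$ and $\bar x$ would be such a point. So $\bar x$ is efficient. ∎

**Remark 3.5.** Suppose in addition that all gradients vanish at some $x^*\in C$, as in [11]. Then $f_i(x_k)-f_i(x^*)\le\kappa\delta_k/\nu$, by (2-2). Lemma 3.1 gives
$$f_i(x_{k+1})-f_i(x^*)\le2\kappa\Lambda\,\sigma\gamma_k\delta_k\le2\kappa\Lambda\big(C_{i,k}-f_i(x_{k+1})\big).$$
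Thus $C_{i,k}-f_i(x^*)$ contracts by $2\kappa\Lambda/(1+2\kappa\Lambda)$ every $P$ steps, and $O(M\kappa^2\log(\kappa/\varepsilon))$ iterations give $\delta_k\le\varepsilon\delta_0$. For $m=1$, the same argument at the constrained minimizer saves a factor $\kappa$ and gives $O(M\kappa\log(\kappa/\varepsilon))$.

### 3.3. A Matching Lower Bound

At $k=0$ the reference vector offers no slack. The next lemma supplies it with one extra variable.

**Lemma 3.6.** Let $C=\mathbb R^n$, $N\le\infty$ and $x_{k+1}=x_k+v(x_k)$ for $k<N$. Suppose that (3-2) holds with $\gamma=1$ for $M<k<N$. Suppose also that, for some $E\ge0$,
$$f_i(x_{k+1})-\sigma\langle\nabla f_i(x_k),v(x_k)\rangle\le f_i(x_0)+E\qquad(\text{all }i,\ k\le M,\ k<N).$$
Add $\frac{1-\sigma}2\zeta^2$ to every objective, where $\zeta$ is a new variable, and let $\zeta_0^2=2E/(1-\sigma)^3$. Then Algorithm 1, started at $(x_0,\zeta_0)$, generates $(x_k,\sigma^k\zeta_0)$ up to time $N$.

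**Proof.** The direction subproblem separates, and a unit step multiplies $\zeta$ by $\sigma$. Put $\zeta_k=\sigma^k\zeta_0$ and $u_k=\frac{1-\sigma}2\zeta_k^2$. The new variable adds
$$u_{k+1}+\sigma(\zeta_{k+1}-\zeta_k)^2=u_k-\tfrac12(1-\sigma)^3\zeta_k^2\tag{3-12}$$
to the quantity that is compared with $C_{i,k}$. This amount is at most $u_j$ for every $j\le k$, which settles $k>M$. It is nonincreasing in $k$, hence at most $u_0-E$, which settles $k\le M$. ∎

**Theorem 3.7.** For each $\sigma\in(0,1)$ there are $c,\kappa_0>0$ with the following property. For all $M\ge10$ and $\kappa\ge\kappa_0$, there are an unconstrained problem in $\mathcal F(\kappa)$ with $K=\mathbb R^2_+$ and a starting point such that, for every $\rho>1$,
$$\delta_k>\kappa^{-M/3}\delta_0\quad\text{and}\quad\max_{k\le j\le k+M}\delta_j\ge c\,\delta_0\qquad\text{for all }k\le(c\kappa)^{M/3-3}.$$

**Proof.** Let $R$ be large, and put
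$$\ell=\Big\lfloor\frac{M+1}6\Big\rfloor,\quad\tau=\frac{1-\sigma}{12},\quad b=\frac{16}{\tau^2},\quad A=4b^2R^2,\quad H=\lfloor R^{4\ell-3}\rfloor .$$
All asymptotic notation refers to $R\to\infty$. It is uniform in $M$ and in all indices, with constants depending only on $\sigma$.

The variables are $\xi,y_0,\dots,y_{H-1}$. The quantity $s=\sqrt A\,\xi$ will cross $H$ times between the two ends of $[-b,b]$, and $y_t$ will drive crossing number $t$.

*Step 1: the trajectory.* Define
$$z_j=\begin{cases}\sqrt b\,(-R^2)^j,&j\le0,\\-R^{-j},&1\le j<2\ell,\\0,&j\ge2\ell,\end{cases}\qquad d_j=z_j-z_{j+1}.$$
For $0\le t\le H$ let $S_t=b-2-tR^{3-4\ell}\in[b-3,b-2]$. For each $t<H$, define $s_{-\ell},\dots,s_{2\ell}$ as follows, with the dependence on $t$ suppressed:
$$s_{-\ell}=-S_t,\qquad s_{j+1}=s_j+R^2z_jd_j\quad(-\ell\le j<0),\qquad s_1=s_0,$$
$$s_j=S_{t+1}-2R^{2-2j}\quad(2\le j<2\ell),\qquad s_{2\ell}=S_{t+1}.$$
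Put $\Delta_j=s_{j+1}-s_j$. For $j<0$ we have $\Delta_j=(1+R^{-2})z_{j+1}^2=(1+o(1))d_j^2$. Consequently
$$s_j=-S_t+o(1)\ \ (j<0),\qquad s_0\in[2,4],\qquad\Delta_1\in[b-8,b-4].$$

Crossing $t$ consists of the $3\ell$ steps $k=3\ell t+\ell+j$, $-\ell\le j<2\ell$. At time $k$ we prescribe $s=(-1)^ts_j$, and $y_{t'}=z_{k-3\ell t'-\ell}$ for every $t'$. The endpoint $j=2\ell$ of each crossing is the starting point of the next. This defines $x_0,\dots,x_{3\ell H}$.

*Step 2: the objectives.* Let $\chi(s)$ equal $0$ for $s\le-1$, $(s+1)^2/4$ for $|s|\le1$, and $s$ for $s\ge1$. Put
$$\psi(s)=\Big(1-\frac{2b}A\Big)\chi(s)+\frac{(s+b)^2}{2A}.$$
Then $\psi\ge0$ and $\psi'(s)+\psi'(-s)=1$. On $[-b,b]$, the function $\psi$ is increasing and $\psi=\chi+o(1)$. On $[1,b]$ we have $\psi'=1+o(1)$.

For $-\ell\le j<2\ell$ let $\lambda_j=\psi'(-s_j)-\Delta_j/A$. Explicitly,
$$1-\lambda_j=\frac{b+s_{j+1}}A\in\Big[0,\frac1{2bR^2}\Big]\ \ (j<0),\qquad\lambda_j=\frac{b-s_{j+1}}A\in\Big[0,\frac1{4bR^2}\Big]\ \ (j\ge0).$$
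Define $h_j^\pm$ by
$$h_j^+z_j=d_j+(1-\lambda_j)\frac{\Delta_j}{d_j},\qquad h_j^-z_j=d_j-\lambda_j\frac{\Delta_j}{d_j}.\tag{3-13}$$
For $-3\ell t-\ell\le j<-\ell$, put $h_j^\pm=d_j/z_j$. Substitution gives the following sizes.

| Index | $h_j^-$ | $h_j^+$ |
|---|---|---|
| $j<-\ell$ | $1+R^2$ | $1+R^2$ |
| $-\ell\le j<0$ | in $[1,2]$ | $(1+o(1))R^2$ |
| $j=0$ | $1+o(1)$ | $1+o(1)$ |
| $j=1$ | in $[1/2,2]$ | in $[bR^2/2,\,bR^2]$ |
| $2\le j<2\ell$ | in $[1/2,2]$ | $(2+o(1))R^2$ |

We check (2-4) for both columns.

- Two nodes of the same sign with nonpositive indices have ratio at most $R^{-4}$, while the ratio of their $h$-values is $O(R^2)$.
- A node with $j<-\ell$ has $h_j^\pm|z_j|=O(R^{-2\ell})$, while every node with positive index has modulus at least $R^{1-2\ell}$.
- The remaining pairs consist of negative nodes with $j\ge-\ell$, on which each column has a single order of magnitude. So (2-4) is clear unless the two nodes have the same order in $R$. This happens only for $z_{2j}$ and $z_{-j}$ with $j\ge1$. Their ratio is $b^{-1/2}=\tau/4$, and $h^\pm_{2j}\le4h^\pm_{-j}$.

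Lemma 2.5 now provides functions $\phi_t^+,\phi_t^-$ for the two columns. Define
$$f_\pm(x)=\psi(\pm\sqrt A\,\xi)+\sum_{t\text{ even}}\phi_t^\pm(y_t)+\sum_{t\text{ odd}}\phi_t^\mp(y_t).$$
These functions are nonnegative and $\tau/2$-strongly convex, and their gradients are $O(R^2)$-Lipschitz.

*Step 3: the direction.* By symmetry, consider a step $k$ of an even crossing $t$. We verify (2-3) with $\lambda=\lambda_j$.

In the coordinate $\xi$, the weighted derivative is $\sqrt A(\lambda_j-\psi'(-s_j))=-\Delta_j/\sqrt A$, as required. In $y_t$ it is $d_j$, by (3-13). In every other coordinate the two derivatives coincide and equal the prescribed decrement. Finally,
$$\langle\nabla f_+(x_k)-\nabla f_-(x_k),x_{k+1}-x_k\rangle=\Delta_j-(h_j^+-h_j^-)z_jd_j=0 .$$
Hence $x_{k+1}=x_k+v(x_k)$.

*Step 4: the line search.* We claim that throughout crossing $t$,
$$E_\pm:=f_\pm(x_{k+1})+\sigma\delta_k\le\psi(S_t).\tag{3-14}$$
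Again let $t$ be even. The variables $y_{t'}$ with $t'<t$ vanish. Those with $t'>t$ contribute $O(R^2z_{j+1-3\ell}^2)=O(R^{4j+6-12\ell})$ to $E_\pm$. This is $o(d_j^2)$ for $j\le2\ell-2$, and it is $O(R^{2-4\ell})$ for $j=2\ell-1$. The rest of $E_\pm$ is
$$\psi(\pm s_{j+1})+\phi_t^\pm(z_{j+1})+\sigma\big(d_j^2+\Delta_j^2/A\big).$$
We estimate the middle term by Lemma 2.5 and distinguish four cases.

(a) If $j\le-2$, then $E_+=o(1)$ and
$$E_-\le\psi(S_t)-(1-6\tau-\sigma-o(1))d_j^2<\psi(S_t).$$

(b) If $j\in\{-1,0\}$, then $E_\pm\le4+(3\tau+\sigma)b+o(1)$. This is less than $\psi(S_t)\ge b-3-o(1)$, because $(1-\sigma-3\tau)b=144/\tau$.

(c) If $1\le j\le2\ell-2$, then $E_-=o(1)$. Also $d_j^2+\Delta_j^2/A\le(5/4+o(1))R^{-2j}$, so
$$E_+\le\psi(S_{t+1})-\big(2-6\tau-\tfrac54-o(1)\big)R^{-2j}<\psi(S_t).$$

(d) If $j=2\ell-1$, then $E_\pm\le\psi(S_{t+1})+O(R^{2-4\ell})$, whereas $\psi(S_t)-\psi(S_{t+1})=(1+o(1))R^{3-4\ell}$.

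This proves (3-14). Let $t\ge1$. Since $M\ge6\ell-1$, the window in (3-1) contains the starting points of crossings $t$ and $t-1$. One objective is at least $\psi(S_t)$ at the former, and the other is at least $\psi(S_{t-1})$ at the latter. So both components of $C_k$ are at least $\psi(S_t)$, and the unit step satisfies (3-2).

Lemma 3.6, with $E=\psi(S_0)=O(1)$, turns the trajectory into a run of Algorithm 1 with $\delta_0=O(1)$.

*Step 5: counting.* The condition number is $O(R^2)$, so we may take $R^2=c_1\kappa$ with $c_1=c_1(\sigma)\le1$. During all $H$ crossings,
$$\delta_k\ge d_j^2\ge R^{2-4\ell}\ge R^{4/3}\kappa^{-M/3}>\kappa^{-M/3}\delta_0 .$$
Once every $3\ell$ steps, $\delta_k\ge d_0^2\ge b$. Finally, $\ell\ge(M-4)/6$ gives $H\ge R^{2M/3-6}+2$ for large $R$. Both assertions follow with a sufficiently small $c\le c_1$. ∎

Let $N(\kappa,\varepsilon)$ be the supremum, over problems in $\mathcal F(\kappa)$ and starting points, of the first $k$ with $\delta_k\le\varepsilon\delta_0$.

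**Corollary 3.8.** Let $K=\mathbb R^m_+$, and fix $m\ge2$, $M\ge10$, $\sigma$ and $\rho$. For all sufficiently large $\kappa$ and all $0<\varepsilon\le\kappa^{-M/3}$,
$$(c\kappa)^{M/3-3}\le N(\kappa,\varepsilon)\le\kappa^{M/3+3}\log(1/\varepsilon).$$

**Proof.** The upper bound follows from (3-11). The lower bound is Theorem 3.7, with one objective repeated if $m>2$. ∎

### 3.4. The Asymptotic Factor

Theorem 3.7 concerns a long initial phase in high dimension. The next theorem shows that an exponential loss in $M$ can persist indefinitely, on a small problem with a fixed condition number.

**Theorem 3.9.** Let $\sigma\in(0,1)$, $M\ge35$ and $\ell=\lfloor(M+1)/6\rfloor$. There is an unconstrained problem with $K=\mathbb R^2_+$, $4\ell+2$ variables, $L=17$ and $\nu=\min\{1/2,1-\sigma\}$, on which a run of Algorithm 1 has R-linear factor greater than $1-(3/4)^\ell$.

**Proof.** Put $\omega=1-4(3/4)^\ell>1/4$ and $\pi_j=(-1)^{\lfloor j/(2\ell)\rfloor}$. Let $q_j>0$ have period $2\ell$, with
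$$q_j^2=\tfrac43\omega^{1/\ell}\quad(0\le j<\ell),\qquad q_j^2=\tfrac34\quad(\ell\le j<2\ell).$$
Every $q_j^2$ lies in $[3/4,4/3]$. For $s\in\mathbb R$ and $z\in\mathbb R^{4\ell}$, with coordinate indices taken modulo $4\ell$, define
$$f_\pm(s,z)=\tfrac12s^2\pm s+\tfrac14\|z\|^2+\tfrac14\sum_j\big(z_j-2(1\pm\pi_j)q_jz_{j+1}\big)_+^2 .$$
These functions are $1/2$-strongly convex. Their gradients have Lipschitz constant at most $\frac12+\frac12(1+4\sqrt{4/3})^2<17$.

Let $e_j$ be the coordinate vectors. At $(s,re_j)$ with $r>0$,
$$f_\pm=\tfrac12s^2\pm s+\tfrac12r^2,\qquad\nabla f_\pm=\big(s\pm1,\ re_j-(1\pm\pi_j)q_jre_{j+1}\big).$$
By (2-3), with $\lambda=(1-s_{k+1})/2$, unit steps from $(0,r_0e_0)$ produce the points $(s_k,r_ke_k)$, where
$$s_{k+1}=\frac{s_k+\pi_kq_k^2r_k^2}{1+q_k^2r_k^2}\in(-1,1),\qquad r_{k+1}=(1-\pi_ks_{k+1})q_kr_k .$$
We compare this recursion with the model
$$a_0=1,\qquad u_0=0,\qquad a_{k+1}=q_k^2a_k,\qquad u_{k+1}=u_k+\pi_ka_{k+1},$$
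in which $a_{k+2\ell}=\omega a_k$.

Let $\alpha>0$ be small enough that $(1+\alpha)^{4\ell}\omega<1$. As long as $|s_k|\le\alpha$, we have $r_k^2\le(1+\alpha)^{2k}a_kr_0^2$, and this bound is summable. Also $|s_{k+1}-s_k|\le3r_k^2$. By induction, $|s_k|\le\alpha$ for all $k$ if $r_0$ is small.

For $k>M$ and $k-M\le j\le k+1$, it follows that
$$\frac{r_j^2}{r_k^2}=\frac{a_j}{a_k}+O(\alpha),\qquad\frac{s_j-s_k}{r_k^2}=\frac{u_j-u_k}{a_k}+O(\alpha),$$
with constants depending only on $M$. The quantities $(s_j^2-s_k^2)/r_k^2$ and $(s_{k+1}-s_k)^2/r_k^2$ are $O(\alpha)$. The normalized model is periodic in $k$, and $\frac12a_{k+1}+\sigma(a_k+a_{k+1})\le3a_{k+1}$. So, for small $\alpha$, the unit step satisfies (3-2) for all $k>M$ provided that
$$\pm u_{k+1}+3a_{k+1}<\max_{k-M\le j\le k}(\pm u_j).\tag{3-15}$$

Fix a sign, and let $2\ell t\le k<2\ell(t+1)$. The sequence $u_j$ is monotone on $[2\ell t,2\ell(t+1)]$. Let $p$ be the endpoint at which $\pm u_j$ is larger. Since $3|a_j-a_{j-1}|\le a_j=|u_j-u_{j-1}|$, the left side of (3-15) is at most $\pm u_p+3a_p$. On the other hand, $p-4\ell\in[k-M,k]$, and
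$$\pm(u_{p-4\ell}-u_p)=(1-\omega)\sum_{j=p-4\ell+1}^{p-2\ell}a_j\ge(1-\omega)a_{p-3\ell}=4a_{p-2\ell}>3a_p .$$
This proves (3-15).

Lemma 3.6 now yields a run of Algorithm 1. Its distance from its limit is at least $r_k$, so its R-linear factor is at least $(1-\alpha)\omega^{1/(4\ell)}$. Since $\log\omega\ge-(1-\omega)/\omega$,
$$\omega^{1/(4\ell)}\ge1-\tfrac4\ell(3/4)^\ell>1-(3/4)^\ell .$$
A sufficiently small $\alpha$ completes the proof. ∎

### 3.5. Larger Ordering Cones

The algorithm of [11] uses the componentwise maximum (3-1) even when the order comes from a general cone. For $K\supseteq\mathbb R^m_+$ this maximum is still an upper bound of the stored values. Nevertheless, Theorem 3.4 extends to no such cone other than the orthant.

**Theorem 3.10.** Let $K\supsetneq\mathbb R^m_+$ be closed, convex and pointed, and let $M\ge1$ and $\sigma\in(0,1)$. There is a problem in three variables with the following properties. On $C$, the Jacobian $JF$ is Lipschitz and the functions $\langle w,F\rangle$, $w\in G$, are strongly convex with a common modulus. A run of Algorithm 1 converges to a point $\bar x$, and $k\|x_k-\bar x\|$ has a positive limit.

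**Proof.** Write $y^+$ for the componentwise positive part of $y$, and $y^-=y^+-y$. Choose $y\in\operatorname{int}K\setminus\mathbb R^m_+$ with no zero coordinate. Pointedness gives $-y^-\notin K$. Hence $ty^+-y^-\in\partial K$ for some $t\in(0,1)$, and this point has no zero coordinate.

Take $u\in\operatorname{int}K$ close to this point, and let $d$ be a point of $\partial K$ nearest to $u$. Then $u$ and $d$ have the same nonzero coordinate signs. Rescale so that $\|u-d\|=1$. The unit ball about $u$ lies in $K$, so $\langle w,u\rangle\ge1$ for $w\in G$. A vector $\lambda\in G$ supporting $K$ at $d$ has $\langle\lambda,d\rangle=0$ and $\langle\lambda,u\rangle=1$. Since $G\subseteq\mathbb R^m_+$, every $w\in G$ satisfies
$$2\langle w,d^+\rangle=\langle w,d\rangle+\langle w,|d|\rangle>0.$$
Thus $d^+\in\operatorname{int}K$.

For small $\epsilon>0$ put $S=\epsilon/\sqrt{1-\epsilon^2}$, and define
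$$f(s,z,\zeta)=z^2+\big(s-\epsilon\sqrt{s^2+z^2}\big)^2+\frac{s^3}{3S}-\frac{|z|^3}3+\frac{1-\sigma}2\zeta^2 .$$
The function $s\sqrt{s^2+z^2}$ has a Lipschitz gradient. So $f$ is strongly convex with Lipschitz gradient on $C=D\times\mathbb R$, where $D$ is a sufficiently small closed disc about the origin. Choose $Q>0$ with $QSd^+\succeq5u$, and put
$$F=Qs\,d+f\,u.$$
This map has the required regularity and convexity.

We have $\varphi(JFv)\ge\langle\lambda,JFv\rangle=\langle\nabla f,v\rangle$, with equality when $v_s\le0$ and $\langle\nabla f,v\rangle\le0$. Therefore $v(x)=-\nabla f(x)$ whenever $\partial_sf(x)\ge0$ and $x-\nabla f(x)\in C$. For small $a_0>0$, unit steps thus give
$$x_k=\big(Sa_k,(-1)^ka_k,\zeta_k\big),\qquad a_{k+1}=a_k-a_k^2,\qquad\zeta_k=\sigma^k\zeta_0 .$$
Along this sequence, the part of $f$ that depends on $(s,z)$ equals $a_k^2+(S^2-1)a_k^3/3$ and decreases. Using $d\in K$ and (3-12), we obtain
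$$F(x_{k+1})-F(x_k)-\sigma JF(x_k)v_k\preceq\big(5a_k^2-\tfrac12(1-\sigma)^3\zeta_k^2\big)u .$$
For large $\zeta_0$, the first unit step is therefore accepted. For $k\ge1$, the common sign pattern of $u$ and $d$ gives
$$C_k-F(x_k)\ge\big(F(x_{k-1})-F(x_k)\big)^+\ge QSa_{k-1}^2d^+\succeq5a_k^2u,$$
where the first two inequalities are componentwise. So every unit step is accepted. Finally, $x_k\to0$ and $ka_k\to1$. ∎

## 4. Conclusion

For the Pareto order, the max-type projected gradient algorithm converges linearly on smooth strongly convex problems, with or without a common minimizer. Conflict between the objectives changes the cost of memory, however. With a fixed trial step and at high accuracy, the dimension-free worst-case exponent of the condition number is $M/3+O(1)$. The asymptotic factor can also be exponentially close to $1$ in $M$. For larger ordering cones the componentwise maximum does not guarantee a linear rate.

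The additive constant in the exponent is not determined here, and the lower bound in Corollary 3.8 does not include the factor $\log(1/\varepsilon)$. The examples use a fixed trial step, so they do not settle the behaviour of spectral step sizes.

## References

[1] Fliege, J. and Svaiter, B.F. (2000) Steepest Descent Methods for Multicriteria Optimization. *Mathematical Methods of Operations Research*, 51, 479–494.

[2] Graña Drummond, L.M. and Iusem, A.N. (2004) A Projected Gradient Method for Vector Optimization Problems. *Computational Optimization and Applications*, 28, 5–29.

[3] Fliege, J., Vaz, A.I.F. and Vicente, L.N. (2019) Complexity of Gradient Descent for Multiobjective Optimization. *Optimization Methods and Software*, 34, 949–959.

[4] Tanabe, H., Fukuda, E.H. and Yamashita, N. (2023) Convergence Rates Analysis of a Multiobjective Proximal Gradient Method. *Optimization Letters*, 17, 333–350.

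[5] Grippo, L., Lampariello, F. and Lucidi, S. (1986) A Nonmonotone Line Search Technique for Newton's Method. *SIAM Journal on Numerical Analysis*, 23, 707–716.

[6] Dai, Y.H. (2002) On the Nonmonotone Line Search. *Journal of Optimization Theory and Applications*, 112, 315–330.

[7] Qu, S., Ji, Y., Jiang, J. and Zhang, Q. (2017) Nonmonotone Gradient Methods for Vector Optimization with a Portfolio Optimization Application. *European Journal of Operational Research*, 263, 356–366.

[8] Mita, K., Fukuda, E.H. and Yamashita, N. (2019) Nonmonotone Line Searches for Unconstrained Multiobjective Optimization Problems. *Journal of Global Optimization*, 75, 63–90.

[9] Zhao, X. and Yao, J.-C. (2022) Linear Convergence of a Nonmonotone Projected Gradient Method for Multiobjective Optimization. *Journal of Global Optimization*, 82, 577–594.

[10] Pinheiro, M.E. and Grapiglia, G.N. (2024) Universal Nonmonotone Line Search Method for Nonconvex Multiobjective Optimization Problems with Convex Constraints. arXiv:2411.09466.

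[11] A Nonmonotone Projected Gradient Algorithm for Solving Vector Optimization Problems (2023). *Advances in Applied Mathematics* (Hans Publishers), 12, in Chinese. https://doi.org/10.12677/aam.2023.125237
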